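# THE OPTIMAL RATE OF NONLINEAR ACCELERATION FOR ENTROPIC MIRROR DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much entropic mirror descent can gain from extrapolation of its dual iterates, the device that keeps Anderson acceleration feasible on constrained problems. On smooth convex problems, mirror descent has error $O(1/N)$ after $N$ gradient evaluations, and accelerated methods that average primal points have error $O(1/N^2)$. We show that the optimal dimension-free rate of dual extrapolation is $N^{-3/2}$, up to logarithmic factors, both on the simplex and on the box. The lower bound holds for every memory length and every rule for choosing the weights. It is matched by an explicit guarded scheme that stores a constant number of vectors and needs only the smoothness constant.

**Index Terms**— Anderson acceleration, constrained optimization, mirror descent, exponentiated gradient, lower bounds

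## 1. INTRODUCTION

Many iterative methods become faster when the next point is a well-chosen combination of earlier ones. Momentum methods fix the weights in advance [1], while Anderson acceleration (AA) [2], other vector extrapolation methods [3] and regularized nonlinear acceleration [4] compute them from the observed residuals. Since the weights can be negative, the combination may violate constraints. Mai and Johansson [5] avoided this for projected gradient descent by extrapolating the unconstrained sequence that precedes the projection, and stated that the idea carries over to mirror descent [6]. They developed this extension in [7], where AA acts on the dual iterates and a safeguard retains the rate of mirror descent. Momentum in the dual space is also of interest because it preserves the implicit bias of mirror descent [8].

The classical accelerated mirror methods [9, 10] work differently. They evaluate gradients at averages of primal points, and their $O(1/N^2)$ rate is essentially optimal among all first-order methods [6, 11]. The upper bounds in [12] suggest that momentum needs such averaging in order to accelerate, and the accelerated rates in [13] require an additional compatibility condition on the mirror map. If the objective is only smooth *relative* to the mirror function, acceleration is impossible in general [14], and even for the entropy [15]. These two lower bounds also apply to primal averaging, so they do not separate it from dual extrapolation.

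For objectives with a Lipschitz gradient, these works leave the best rate of dual extrapolation anywhere between $1/N$ and $1/N^2$. In this paper, we close the gap for the two standard entropic mirror maps. Let $L$ be the smoothness constant, and let $R$ bound the relative entropy of a solution with respect to the initial point. For $1/N\le R\le N^{2/3}$, the optimal worst-case error is

$$\frac{L\,R^{5/4}}{N^{3/2}}$$

up to powers of $\log N$. Thus dual extrapolation does accelerate entropic mirror descent globally (Theorem 1), but no variant of it, including AA with unlimited memory, attains Nesterov's rate (Theorem 2).

## 2. NONLINEAR ACCELERATION IN THE DUAL SPACE

Consider the problem

$$\underset{x\in\mathcal C}{\text{minimize}}\ f(x)\tag{1}$$

in one of two settings. Each has a norm $\|\cdot\|$, a potential $\psi$ and a mirror map $p=\nabla\psi$.

- *Simplex.* $\mathcal C$ is the probability simplex in $\mathbb R^d$, the norm is $\ell_1$, and $\psi(y)=\log\sum_ie^{y_i}$. Thus $p$ is the softmax.
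- *Box.* $\mathcal C=[-1,1]^d$, the norm is $\ell_2$, and $\psi(y)=\sum_i\log\cosh y_i$. Thus $p$ applies $\tanh$ to each coordinate.

We write $\|\cdot\|_*$ for the dual norm. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ is convex, and $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$ for all $x,x'$. The initial point is $x_0=p(y_0)$, and (1) has a solution $x^\star$ with $D(x^\star,x_0)\le R$, where $L,R>0$.*

Here $D$ is the Bregman distance

$$D(u,p(y))=\psi^*(u)+\psi(y)-\langle y,u\rangle .\tag{2}$$

On the simplex, it is the relative entropy. On the box, it is the relative entropy between the product distributions on $\{\pm1\}^d$ with the given means. Pinsker's inequality gives $D(u,x)\ge\frac12\|u-x\|^2$, and consequently $\|p(y)-p(y')\|\le\|y-y'\|_*$. From (2) we also obtain the three-point identity

$$\langle y-y',p(y')-u\rangle=D(u,p(y))-D(u,p(y'))-D(p(y'),p(y)).\tag{3}$$

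Mirror descent is the fixed-point iteration of $g(y)=y-\gamma\nabla f(p(y))$. Applied to this mapping, AA forms $y_{k+1}=\sum_i\alpha_i^kg(y_i)$ with $\sum_i\alpha_i^k=1$, and $p(y_{k+1})$ is feasible whatever the weights. We study the following larger class.

**Definition 1** (Dual extrapolation). *A dual extrapolation method with $N$ gradient evaluations generates points*

$$y_k\in y_0+\operatorname{span}\{\nabla f(p(y_0)),\dots,\nabla f(p(y_{k-1}))\},\qquad k=1,\dots,N,\tag{4}$$

*and returns a feasible point $\hat x$ in the affine hull of $p(y_0),\dots,p(y_N)$.*

The coefficients in (4) are arbitrary and may even depend on complete knowledge of $f$. The class therefore contains all stepsize rules, momentum on $y$, and the methods of [2–4] applied to $g$, with any regularization or restarts. It also contains the guarded scheme of [7] in these settings, since on the simplex $p$ ignores multiples of $\mathbf 1$.

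Averaging dual points takes a geometric mean of distributions, whereas the methods of [9, 10] need an arithmetic mean. The next proposition bounds the difference. It is a form of the generalized self-concordance of [16].

**Proposition 1.** *Let $\tau\in[0,1]$, $\lambda=1-\tau$ and $\bar y=\lambda y+\tau y'$. Then*

$$\|p(\bar y)-\lambda p(y)-\tau p(y')\|\le 2J,\qquad J:=\lambda\psi(y)+\tau\psi(y')-\psi(\bar y).\tag{5}$$

*Moreover, for every $u\in\mathcal C$,*

$$J=\lambda D(u,p(y))+\tau D(u,p(y'))-D(u,p(\bar y)).\tag{6}$$

*Proof.* On the simplex, the inequality of arithmetic and geometric means gives, entrywise,

$$\lambda p(y)+\tau p(y')\ge p(y)^\lambda p(y')^\tau=e^{-J}p(\bar y).$$

Hence the norm in (5) is at most $2(1-e^{-J})\le2J$. On the box, apply this to each pair $(y_i,-y_i)$, sum over $i$, and use $\|\cdot\|_2\le\|\cdot\|_1$. Identity (6) follows from (2). ∎

## 3. A GUARDED EXTRAPOLATION SCHEME

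Algorithm 1 proceeds in *trials*. A trial at level $A$ attempts a Bregman proximal step [17] of length $A/L$, using about $\sqrt A\log A$ gradients. Its inner loop is the gradient extrapolation method of Lan and Zhou [18], with the primal average replaced by a dual one. This replacement can make the trial fail, so its result is checked by a relative error test in the spirit of [19]. Every dual point formed by the algorithm satisfies the span condition (4).

---

**Algorithm 1** Guarded Dual Extrapolation

**Input:** $y_0$, $L$

1. $y\leftarrow y_0$, $A\leftarrow1$
2. **repeat**
3. &emsp; $\tau\leftarrow1/(2\sqrt A)$, $\lambda\leftarrow1-\tau$
4. &emsp; $m\leftarrow0$ if $A=1$, and $m\leftarrow\lceil12\sqrt A\log(4A)\rceil$ otherwise
5. &emsp; $v_0,w_0\leftarrow y$ and $G_{-1},G_0\leftarrow\nabla f(p(y))/L$
6. &emsp; **for** $k=0,\dots,m-1$ **do**
7. &emsp;&emsp; $v_{k+1}\leftarrow\lambda v_k+\tau\big(y-A[G_k+\lambda(G_k-G_{k-1})]\big)$
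8. &emsp;&emsp; $w_{k+1}\leftarrow\lambda w_k+\tau v_{k+1}$
9. &emsp;&emsp; $G_{k+1}\leftarrow\nabla f(p(w_{k+1}))/L$
10. &emsp; **end for**
11. &emsp; $y^+\leftarrow y-AG_m$
12. &emsp; **if** $\frac A2\|p(y^+)-p(w_m)\|^2\le D(p(y^+),p(y))$ **then** accept: $y\leftarrow y^+$, $A\leftarrow4A$
13. &emsp; **else** reject: $A\leftarrow A/4$

**Output:** the current point $p(y)$, at any time

---

A trial at level $A=1$ is a mirror descent step, and Pinsker's inequality shows that it is accepted. Hence $A$ always belongs to $\{1,4,16,\dots\}$.

## 4. CONVERGENCE GUARANTEE

**Theorem 1.** *Let Assumption 1 hold in either setting. After $N\ge2$ gradient evaluations, the output $\hat x$ of Algorithm 1 satisfies*

$$f(\hat x)-f(x^\star)\le CL\left[R\Big(\frac{\log N}{N}\Big)^{2}+R^{5/4}\Big(\frac{\log N}{N}\Big)^{3/2}\right].$$

The main step is to show that a trial can only be rejected if the exact proximal step would decrease $f$ substantially. This cannot happen often.

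Replacing $f$ by $f/L$, we assume $L=1$ throughout this section. We use the inequality [1, Theorem 2.1.5]

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|\nabla f(x')-\nabla f(x)\|_*^2.\tag{7}$$

Fix a trial at level $A\ge4$ that starts from $x=p(y)$. Let $u$ minimize $Af(\cdot)+D(\cdot,x)$ over $\mathcal C$. The optimality condition reads $u=p(y^\circ)$, where $y^\circ=y-A\nabla f(u)$. Set

$$h(q)=f(q)-f(u)-\langle\nabla f(u),q-u\rangle,\qquad q_k=p(w_k),\qquad z_k=p(v_k).$$

Let $r_k=\nabla h(q_k)$, $r_{-1}=r_0$ and $b_k=r_k-r_{k-1}$. Step 7 then becomes

$$v_{k+1}=\lambda v_k+\tau y^\circ-\tau A(r_k+\lambda b_k).\tag{8}$$

Our Lyapunov function is $Q_k=P_k+\frac14D(u,q_k)$, where

$$P_k=Ah(q_k)+D(u,z_k)-\tau A\langle b_k,z_k-u\rangle+\tfrac A4\|b_k\|_*^2 .$$

The term $\frac14D(u,q_k)$ will pay for the error in (5). Since $\tau A=\sqrt A/2$, the inner product term is at most $\frac A4\|b_k\|_*^2+\frac14\|z_k-u\|^2$ in absolute value. Together with (7), this gives

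$$Q_k\ge\tfrac A2\|r_k\|_*^2+\tfrac12D(u,z_k)+\tfrac14D(u,q_k).\tag{9}$$

**Lemma 1.** *If $AQ_0\le2^{-11}$, then $Q_{k+1}\le(1-\tau/2)Q_k$ for all $k$.*

*Proof.* Let $e_k=q_{k+1}-\lambda q_k-\tau z_{k+1}$. By Proposition 1,

$$\|e_k\|\le2J_k,\qquad J_k=\lambda D(u,q_k)+\tau D(u,z_{k+1})-D(u,q_{k+1}).\tag{10}$$

Bound $h(q_k)$ from below by (7) and $h(u)=0$ by convexity, both around $q_{k+1}$. Adding the bounds with weights $\lambda\ge\frac12$ and $\tau$ yields

$$h(q_{k+1})-\lambda h(q_k)\le\tau\langle r_{k+1},z_{k+1}-u\rangle+\langle r_{k+1},e_k\rangle-\tfrac14\|b_{k+1}\|_*^2 .$$

By (8), $\tau A(r_k+\lambda b_k)=\lambda(v_k-v_{k+1})+\tau(y^\circ-v_{k+1})$. Applying (3) to both terms gives

$$\tau A\langle r_k+\lambda b_k,z_{k+1}-u\rangle\le\lambda D(u,z_k)-D(u,z_{k+1})-\tfrac\lambda2\|z_{k+1}-z_k\|^2 .$$

We combine these two inequalities using $r_{k+1}=(r_k+\lambda b_k)+b_{k+1}-\lambda b_k$ and

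$$-\tau A\langle b_k,z_{k+1}-z_k\rangle-\tfrac12\|z_{k+1}-z_k\|^2\le\tfrac A8\|b_k\|_*^2 .$$

The result is

$$P_{k+1}\le\lambda P_k+2A\|r_{k+1}\|_*J_k.\tag{11}$$

Assume inductively that $Q_j\le Q_0$ for $j\le k$. We claim that $A\|r_{k+1}\|_*\le\frac18$. By (9),

$$\|\tau A(r_k+\lambda b_k)\|_*\le\tfrac32\sqrt{2Q_0},\qquad D(u,z_k)\le2Q_0,\qquad D(u,q_k)\le4Q_0 .$$

The function $v\mapsto D(u,p(v))$ is convex, vanishes at $y^\circ$, and has the 1-Lipschitz gradient $p(v)-u$. With Pinsker's inequality, the last property gives

$$D(u,p(v+v'))\le2D(u,p(v))+\|v'\|_*^2.$$

Hence (8) implies $D(u,z_{k+1})\le9Q_0$. It follows that $J_k\le9Q_0$ and $\|z_{k+1}-q_k\|\le5\sqrt{2Q_0}$. Since $q_{k+1}-q_k=\tau(z_{k+1}-q_k)+e_k$, we obtain

$$A\|r_{k+1}\|_*\le A\|r_k\|_*+A\|q_{k+1}-q_k\|\le\tfrac72\sqrt{2AQ_0}+18AQ_0\le\tfrac18,$$

as claimed. Now (9)–(11) give

$$Q_{k+1}\le\lambda Q_k+\tfrac\tau4D(u,z_{k+1})\le\lambda Q_k+\tfrac\tau2Q_{k+1}.$$

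Since $(1-\tau)/(1-\tau/2)\le1-\tau/2$, the induction is complete. ∎

**Lemma 2.** *If $f(x)-f(u)\le2^{-12}A^{-2}$, then the trial is accepted.*

*Proof.* Let $\Delta=D(u,x)$. By (3),

$$A(f(x)-f(u))=Ah(x)+D(x,u)+\Delta.\tag{12}$$

Since $Q_0=Ah(x)+\frac54\Delta$, we have $AQ_0\le2^{-11}$. Also $h(x)\le\frac12\|x-u\|^2\le\Delta$, so $Q_0\le2A\Delta$. Lemma 1 and the choice of $m$ give

$$Q_m\le\frac{Q_0}{64A^3}\le\frac{\Delta}{32A^2}.$$

Put $\eta=\sqrt{2AQ_m}\le\frac18$ and $x^+=p(y^+)$. Since $y^+-y^\circ=-Ar_m$, inequality (9) gives $\|y^+-y^\circ\|_*\le\eta$, and hence $\|x^+-u\|\le\eta$. It also gives $\|q_m-u\|\le\sqrt{8Q_m}\le\eta$. Therefore

$$\tfrac A2\|x^+-q_m\|^2\le2A\eta^2\le\Delta/8.\tag{13}$$

It remains to compare $D(x^+,x)$ with $\Delta$. Let $\Phi(v)=D(p(v),x)$, so that $\nabla\Phi(v)=\nabla^2\psi(v)(v-y)$. Apply (5) to $v$ and $y$, divide by the weight of $y$, and let that weight tend to zero. This yields

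$$\|p(y)-p(v)-\nabla^2\psi(v)(y-v)\|\le2\Phi(v),$$

and hence $\|\nabla\Phi\|\le2\Phi+\sqrt{2\Phi}$. If $\bar\Phi$ is the maximum of $\Phi$ on the segment $[y^+,y^\circ]$, then

$$\bar\Phi\le\Phi(y^+)+\eta\Big(2\bar\Phi+\sqrt{2\bar\Phi}\Big)\le\Phi(y^+)+\tfrac12\bar\Phi+2\eta^2 .$$

As $\bar\Phi\ge\Phi(y^\circ)=\Delta$, we get $D(x^+,x)\ge\Delta/2-2\eta^2\ge\Delta/4$. By (13), the test in Step 12 holds. ∎

*Proof of Theorem 1.* Consider an accepted trial and any $u'\in\mathcal C$. Smoothness and convexity give

$$f(x^+)-f(u')\le\langle G_m,x^+-u'\rangle+\tfrac12\|x^+-q_m\|^2.$$

By (3) and the test in Step 12,

$$A(f(x^+)-f(u'))\le D(u',x)-D(u',x^+).$$

Taking $u'=x$ shows that $f$ never increases. Thus, if the algorithm moves from $x$ to $x'$ through accepted trials whose levels sum to $T'>0$, then

$$f(x')-f(u')\le D(u',x)/T'.\tag{14}$$

Let $T$ be the sum of all levels accepted so far. After the first trial, $T\ge1$, the current error is at most $R/T$, and the current level is at most $4T$.

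Fix $\Theta\in\{1,2,4,\dots\}$ and consider the trials that start with $T\in[\Theta,2\Theta)$. Among them, let $n_A^+$ and $n_A^-$ count the accepted and rejected trials at level $A$. Acceptances at level $A$ alternate with rejections at level $4A$, so

$$|n_A^+-n_{4A}^-|\le1,\qquad n_A^+\le1+\Theta/A.\tag{15}$$

Suppose that a trial at level $A$ is rejected at $x$, and let $u$ be its proximal point. Lemma 2 gives $f(x)-f(u)>2^{-12}A^{-2}$, and (12) gives $D(u,x)\le A(f(x)-f(u))$. By the eighth subsequent rejection at level $A$, at least eight trials at level $A/4$ have been accepted. By (14) with $u'=u$, the objective has then dropped by at least

$$\tfrac12(f(x)-f(u))\ge2^{-13}A^{-2}.$$

The total drop is at most $R/\Theta$, so $n_A^-\le C(1+A^2R/\Theta)$. Combining this with (15),

$$n_A^++n_A^-\le C\big(1+\min\{A^2R/\Theta,\ \Theta/A\}\big).$$

Each trial costs at most $C\sqrt A\log(2\Theta)$ gradients, and $A\le8\Theta$. The two geometric sequences $A^{5/2}R/\Theta$ and $\Theta/\sqrt A$ cross at the value $R^{1/6}\Theta^{2/3}$. Summing over $A$, the trials under consideration cost at most

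$$C\big(\sqrt\Theta+R^{1/6}\Theta^{2/3}\big)\log(2\Theta).$$

Summing over $\Theta\le T$, which includes any trial in progress, gives

$$N\le C\big(\sqrt T+R^{1/6}T^{2/3}\big)\log(2T).$$

Either $T\ge N^2$ or $\log(2T)\le3\log N$. In both cases,

$$T\ge c\min\big\{(N/\log N)^2,\ R^{-1/4}(N/\log N)^{3/2}\big\}.$$

Since the error is at most $R/T$, the theorem follows. ∎

**Remark 1.** *Algorithm 1 does not average primal points even in its output. If $f(x)=\ell(Bx)$ for a matrix $B$, then $\hat x=p(y_0+B^\top\zeta)$ for some $\zeta$. Hence $\hat x$ minimizes $D(\cdot,x_0)$ among all feasible $x$ with $Bx=B\hat x$, which is the property behind the implicit bias studied in [8].*

## 5. A MATCHING LOWER BOUND

**Theorem 2.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, $L>0$ and $1/N\le R\le N^{2/3}$. In each of the two settings, there is a problem satisfying Assumption 1 on which every dual extrapolation method with $N$ gradient evaluations has*

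$$f(\hat x)-f(x^\star)\ge\frac{c\,L\,R^{5/4}}{N^{3/2}\log^5N}.$$

*On the box, $d=O(N\log N)$. On the simplex, $x_0$ is the uniform distribution.*

For $R\ge1/N$, this matches Theorem 1 up to logarithmic factors.

As in [6, 11, 14], we use smoothed maxima of staggered functions, so that gradients reveal coordinates one at a time. The new ingredient is a *switch*, a coordinate that starts almost saturated and responds only to a large dual displacement. The problem is solved by turning on the switches and leaving all other coordinates alone. However, a switch only enters the gradients together with $m$ ordinary coordinates. A method obeying (4) displaces all of these when it turns the switch on, and it needs $m$ gradients to put them back.

We first need a smoothed maximum whose arguments have individual widths.

**Lemma 3.** *Let $\omega_1,\dots,\omega_K>0$ and $\Lambda\ge\max\{3,1+\log K\}$. The function*

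$$\operatorname{smax}(t)=\min_{z\in\mathbb R}\Big\{z+\sum_{a=1}^K\frac{\omega_a}{\Lambda}\Big(1+\frac{t_a-z}{\omega_a}\Big)_+^{\Lambda}\Big\}$$

*is convex and twice continuously differentiable, and $\theta=\nabla\operatorname{smax}(t)$ is a probability vector. Furthermore:*

*i) $\max_at_a\le\operatorname{smax}(t)\le\max_a(t_a+\omega_a)$;*

*ii) $\theta_a=0$ whenever $t_a+\omega_a\le\max_bt_b$;*

*iii) $v^\top\nabla^2\operatorname{smax}(t)\,v\le e\Lambda\max_av_a^2/\omega_a$ for all $v$.*

*Proof.* The expression in braces is jointly convex in $(t,z)$. Its minimizer is the unique $z$ for which the numbers $\theta_a=(1+(t_a-z)/\omega_a)_+^{\Lambda-1}$ sum to one. Since $\theta_a\le1$, we have $z\ge\max_at_a$, which gives ii) and the first inequality in i). Evaluating at $z=\max_a(t_a+\omega_a)$ gives the second.

By the implicit function theorem, the gradient is $\theta$ and the Hessian is $\operatorname{diag}(\rho)-\rho\rho^\top/\mathbf 1^\top\rho$, where $\rho_a=(\Lambda-1)\theta_a^{1-1/(\Lambda-1)}/\omega_a$. By concavity, $\sum_a\theta_a^{1-1/(\Lambda-1)}\le K^{1/(\Lambda-1)}\le e$, and iii) follows. ∎

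**The construction.** We begin with the box. Fix integers $m\ge64$ and $1\le n\le m^2$, and put

$$S=\lceil\log_4n\rceil,\qquad\Lambda=20\log m,\qquad\beta=\Lambda m^2/8,\qquad\delta_s=2^sm^{-3/2}.$$

Then $\Lambda\ge80$, $\beta\ge10m^2$, $2\beta e^{-\Lambda}\le1$, and $4\delta_s\le1$ for $s\le S$.

The coordinates form *blocks* $i=0,\dots,n$, each consisting of *cells* $s=0,\dots,S$. Cell $(i,s)$ has a switch $x_{i,s,0}$ and ordinary coordinates $x_{i,s,1},\dots,x_{i,s,m}$. The vector $y_0$ equals $-\Lambda$ on the switches and $0$ elsewhere. Define

$$U_{i,s}(x)=\beta(1+x_{i,s,0})+\frac{4^s}{m}\sum_{j=1}^m\frac{x_{i,s,j}}{\delta_s},\qquad M_{i,s}(x)=\operatorname*{smax}_{1\le j\le m}\Big(\frac{x_{i,s,j}}{\delta_s}-\frac jm\Big),$$

where all widths in $M_{i,s}$ equal $1/m$. The cells of a block are linked by the convex functions

$$\begin{aligned}F_{i,0}&=-U_{i,0},\\ F_{i,s}&=4^{s+1}(M_{i,s-1}-1)-U_{i,s},\qquad1\le s\le S,\\ F_{i,S+1}&=4^{S+2}(M_{i,S}-1).\end{aligned}$$

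Let $f$ be the smoothed maximum of the functions $F_{i,s}-5i$, with widths $4^s$, and of the constant $1-10n$, with width $1$. Every smoothed maximum above has at most $m^4$ arguments, so Lemma 3 applies with our $\Lambda$.

**Lemma 4.** *The function $f$ is convex and satisfies $v^\top\nabla^2f(x)v\le\Lambda^3m^4\|v\|_\infty^2$ for all $x,v$. It has a global minimizer $x^\star\in\mathcal C$ with*

$$f(x^\star)\le2-10n,\qquad D(x^\star,x_0)\le324\,(n/m)^2\log m.$$

*Proof.* Convexity holds because smax is convex and nondecreasing. Let $\|v\|_\infty\le1$. By Lemma 3,

$$|\langle\nabla F_{i,s},v\rangle|\le9\cdot2^sm^{3/2}+\beta\le2^{s+1}\beta,\qquad v^\top\nabla^2F_{i,s}\,v\le16e\Lambda m^4 .$$

The chain rule and Lemma 3-iii) give $v^\top\nabla^2f\,v\le4e\Lambda\beta^2+16e\Lambda m^4\le\Lambda^3m^4$.

Let $x^\star$ have zero ordinary coordinates and switches equal to $-1+10n/\beta\in(-1,0]$. At this point, $U_{i,s}=10n$ and $M_{i,s}\le0$. Since $4^S\ge n$, we get $F_{i,s}+4^s\le1-10n$ for all $i$ and all $s\le S+1$. By Lemma 3, only the constant argument has positive weight. Thus $\nabla f(x^\star)=0$ and $f(x^\star)\le2-10n$.

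Only the switches contribute to $D(x^\star,x_0)$. For each of them, the probability of $+1$ moves from $1/(1+e^{2\Lambda})$ to $5n/\beta$. The relative entropy is at most the cross entropy, which equals

$$2\Lambda\cdot5n/\beta+\log(1+e^{-2\Lambda})\le81n/m^2.$$

There are $(n+1)(S+1)\le4n\log m$ switches. ∎

We next describe the information available after $k$ gradients. For $k=im+r$ with $0\le i\le n$ and $0\le r<m$, let $V_k$ be spanned by

- all coordinate vectors of the blocks before $i$;
- the constant vectors $\nabla U_{i,s}$ for $0\le s\le S$;
- the coordinate vectors with indices $(i,s,j)$ for $0\le s\le S$ and $1\le j\le r$.

These subspaces increase with $k$.

**Lemma 5.** *If $k<nm$ and $y\in y_0+V_k$, then $\nabla f(p(y))\in V_{k+1}$.*

*Proof.* Write $k=im+r$ and $x=p(y)$. Fix $s$, and let $t/m^2$ be the coefficient of $\nabla U_{i,s}$ in $y-y_0$. The vector $\nabla U_{i,s}$ has entry $\beta$ at the switch and $m^2\delta_s$ at each ordinary coordinate of its cell. Hence

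$$x_{i,s,0}=\tanh(-\Lambda+t\Lambda/8),\qquad x_{i,s,j}=\tanh(t\delta_s)\quad\text{for }r<j\le m.\tag{16}$$

We first show that

$$U_{i,s}(x)\ge4^{s+1}\quad\Longrightarrow\quad M_{i,s}(x)\ge2.\tag{17}$$

If $t\ge4$, then $x_{i,s,m}/\delta_s\ge\tanh(4\delta_s)/\delta_s\ge4\tanh1\ge3$. If $t\le4$, then $\beta(1+x_{i,s,0})\le2\beta e^{-\Lambda}\le1$, so the hypothesis of (17) forces the average of the numbers $x_{i,s,j}/\delta_s$, $1\le j\le m$, to be at least $3$. In both cases one of these numbers is at least $3$, and Lemma 3-i) gives (17).

It follows that

$$\max_sF_{i,s}(x)\ge-4.\tag{18}$$

Indeed, suppose that all these values are below $-4$. Then $U_{i,0}>4$. Whenever $U_{i,s}\ge4^{s+1}$ with $s<S$, implication (17) and $F_{i,s+1}<0$ give $U_{i,s+1}\ge4^{s+2}$. By induction and (17), $M_{i,S}\ge2$. Then $F_{i,S+1}>0$, a contradiction.

In any block $i'>i$, the point $x$ agrees with $x_0$, so $U_{i',s}\ge0$ and $M_{i',s}\le0$. Therefore

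$$F_{i',s}-5i'+4^s\le1-5i'\le-4-5i.$$

By (18) and Lemma 3-ii), these blocks do not contribute to $\nabla f(x)$.

In block $i$, the coordinates with $j>r$ are equal within each cell, by (16). Lemma 3-ii) then shows that $\nabla M_{i,s}(x)$ is supported on the indices $1\le j\le r+1$. Thus the contributions of block $i$ and of the earlier blocks all lie in $V_{k+1}$. ∎

*Proof of Theorem 2.* We first treat the box. Suppose that $N<nm$. By (4) and Lemma 5, $y_k\in y_0+V_k$ for all $k\le N$. Hence every $p(y_k)$ agrees with $x_0$ on block $n$, and so does the affine combination $\hat x$. Consequently,

$$f(\hat x)\ge F_{n,0}(x_0)-5n\ge-1-5n,$$

and Lemma 4 gives $f(\hat x)-f(x^\star)\ge2n$. Multiply $f$ by $L/(\Lambda^3m^4)$, which does not affect (4). The result is $L$-smooth with respect to $\ell_\infty$, hence also with respect to $\ell_2$, and

$$f(\hat x)-f(x^\star)\ge\frac{2Ln}{\Lambda^3m^4}.\tag{19}$$

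Now put $R'=R/(1296\log N)$ and choose

$$m=\lceil N^{1/2}R'^{-1/4}\rceil,\qquad n=\lfloor N^{1/2}R'^{1/4}\rfloor+1 .$$

Then $nm>N$. For $N\ge N_0$ and $1/N\le R\le N^{2/3}$, rounding increases each quantity by a factor of at most two, and we have $64\le m\le N$ and $n\le m^2$. Since $(n/m)^2\le4R'$, Lemma 4 gives $D(x^\star,x_0)\le R$. Since $n/m^4\ge R'^{5/4}/(16N^{3/2})$, inequality (19) gives the stated bound. The dimension is $(n+1)(S+1)(m+1)=O(N\log N)$.

To pass to the simplex, attach to each coordinate $a$ of the box an independent random sign $\sigma_a$ with mean $(x_0)_a$. The sign equals $+1$ with probability $1/2$ for an ordinary coordinate, and with probability $1/(1+m^{40})$ for a switch. These numbers are rational, so the signs can be realized on a finite set $\Omega$ with the uniform distribution $\pi_0$.

Let $\Sigma\in\{\pm1\}^{d\times\Omega}$ have the signs as rows, and define $\tilde f(\pi)=f(\Sigma\pi)$ for $\pi\in\mathbb R^\Omega$. This function is convex, and it is $L$-smooth with respect to $\ell_1$ because $\|\Sigma\pi\|_\infty\le\|\pi\|_1$.

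Under the distribution $\operatorname{softmax}(\Sigma^\top v)$, the signs remain independent and have mean $\tanh(y_0+v)$. Moreover, $\nabla\tilde f(\pi)=\Sigma^\top\nabla f(\Sigma\pi)$. By induction, the dual points of any method for $\tilde f$ started at $0$ have the form $\Sigma^\top(y_k-y_0)$, where the $y_k$ satisfy (4) for the box problem. The matrix $\Sigma$ maps its output into the affine hull of the points $\tanh(y_k)$, so (19) applies.

Finally, choose $v$ with $\tanh(y_0+v)=x^\star$. Then $\pi^\star=\operatorname{softmax}(\Sigma^\top v)$ minimizes $\tilde f$, and $D(\pi^\star,\pi_0)=D(x^\star,x_0)\le R$. ∎

**Remark 2.** *On the same problems, the methods of [9, 10] have error $O(LR/N^2)$. Primal averaging escapes the argument because (17) is not preserved under convex combinations. Mixing a point with large positive $t$ and a point with negative $t$ turns the switch on without raising the unrevealed coordinates.*

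## 6. CONCLUSIONS

We have determined, up to logarithmic factors, the optimal worst-case rate of dual extrapolation for entropic mirror descent. For fixed $L$ and $R$, accuracy $\varepsilon$ requires and can be reached with about $\varepsilon^{-2/3}$ gradients, compared with $\varepsilon^{-1}$ for mirror descent and $\varepsilon^{-1/2}$ with primal averaging. Beyond logarithmic factors, neither long memory nor least-squares weights can improve on the constant-memory scheme given here.

The exact logarithmic factors and the range $R>N^{2/3}$ remain open. In addition, while the hard problem on the box has nearly linear dimension, the one on the simplex has dimension at least exponential in $N$. We do not know whether the simplex lower bound persists in polynomial dimension.
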